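# The metric incomplete Traveling Tournament Problem is APX-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incomplete Traveling Tournament Problem asks for a timetable of minimum travel distance with $r$ rounds, in which no two teams meet twice and no road trip or home stand exceeds $\lambda$ games. Devriesere, Van Bulck and Goossens proved it NP-hard, using two rounds and distances that violate the triangle inequality. We show that it is APX-hard for every even $r$ and every $\lambda$, even if all distances are 1 or 2. We then derive new lower bounds and construct timetables that match them up to a constant. This gives a polynomial-time algorithm for metric instances whose approximation ratio is independent of $r$, $\lambda$ and the number of teams.

**Keywords:** Traveling tournament problem, Incomplete round robin, Computational complexity, Approximation algorithms

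## 1 Introduction

Many competitions have too many participants for all of them to meet. In such an incomplete round-robin tournament, the organizer chooses the games as well as their rounds, and this choice can be used to save travel (Li et al., 2025). Devriesere et al. (2026) combine the format with the road trips of the Traveling Tournament Problem (TTP; Easton et al., 2001). They call the result the *incomplete Traveling Tournament Problem* (iTTP). Its parameters are the number of rounds $r$ and the maximum number $\lambda$ of consecutive home or away games.

Devriesere et al. (2026, Theorem 2.1) prove that iTTP is NP-hard for $r=2$. In their reduction no road trip contains two games, and the distances are not metric. They also show that a natural greedy algorithm has an unbounded ratio. For $r=2$, iTTP amounts to finding a cheapest cover of the teams by even cycles. APX-hardness and a constant ratio for that metric case therefore follow from Manthey (2008, 2009). For the classic TTP, Zhao and Xiao (2023a,b) prove APX-hardness for each fixed $\lambda\ge3$ and give a 5-approximation for all $\lambda$. These results rely on every team visiting every other team. We know of no hardness result for iTTP with a fixed $r\ge4$, and of no approximation guarantee for general $r$.

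This paper provides both. We show that metric iTTP is APX-hard for every choice of $r$ and $\lambda$, including, for instance, eight rounds with the customary $\lambda=3$. We also show that it can be approximated within an absolute constant, even when $r$ and $\lambda$ are part of the input. The main obstacle is a remote group with slightly too few teams to fill $r$ rounds on its own. If it has $r+1-\delta$ teams, at least $\sqrt{\delta r}$ journeys must enter or leave it, however long road trips may be.

Section 2 states the result and proves the hardness part. Section 3 develops the lower bounds, and Section 4 the algorithm. The construction for groups with too few teams is given in the Appendix.

## 2 Problem description

We define the problem in Section 2.1 and prove its hardness in Section 2.2.

### 2.1 The metric problem

A *road trip* is a maximal sequence of consecutive away games of a team. The team leaves home, visits its hosts in order, and returns. Each direct journey between two venues is a *leg*.

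**Metric iTTP**

**Input:** A set $T$ of $n$ teams with $n$ even, an even integer $2\le r\le n-2$, an integer $\lambda\ge1$, and symmetric distances $d(i,j)\ge0$ that satisfy $d(i,i)=0$ and the triangle inequality.

**Output:** A timetable with $r$ rounds whose legs have minimum total length, subject to:

- **C1** No road trip or home stand has more than $\lambda$ games.
- **C2** Every team plays once in every round.
- **C3** Every team plays half of its games at home.
- **C4** No two teams meet twice.

We write $h=r/2$. By C3, we may replace $\lambda$ by $\min\{\lambda,h\}$, so we assume $\lambda\le h$ throughout. An instance is feasible unless $\lambda=1$ and $r>n/2$ (Devriesere et al., 2026). The *game graph* of a timetable joins the teams that meet. If $\lambda=1$, all teams alternate between home and away games. By König's edge coloring theorem, the feasible game graphs are then exactly the $r$-regular bipartite graphs, and the travel distance is twice the weight of the graph.

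**Theorem 2.1.** *Metric iTTP is APX-complete. More precisely:*

*(a) For every even $r\ge2$ and every $\lambda\ge1$, there is an $\eta>0$ such that approximating iTTP with these parameters within a factor $1+\eta$ is NP-hard, even if all distances between distinct teams are 1 or 2.*

*(b) There are an absolute constant $C$ and a deterministic polynomial-time algorithm that, for every feasible metric instance, finds a timetable whose travel distance is at most $C$ times the optimum.*

Part (b) needs the triangle inequality. Without it, the reduction of Devriesere et al. (2026) shows that deciding whether the optimum is zero is NP-hard.

### 2.2 Hardness of approximation

An instance of $k$-dimensional matching has $k$ classes of $m$ points, and hyperedges that contain one point of each class. We use the following theorem of Petrank (1994), in the form stated by Ostrovsky and Rosenbaum (2014, Theorem 2.2). For $k=3$, with every point in at most three hyperedges, there is a $\gamma>0$ for which the following two cases are NP-hard to distinguish:

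- **Yes:** there is a matching of size $m$.
- **No:** every matching has size at most $(1-\gamma)m$.

We also use connected regular bipartite graphs of prescribed degree and large girth. These exist by Erdős and Sachs (1963), after passing to a component of the bipartite double cover. They have constant size in our reductions. The *incidence graph* of a hypergraph joins each hyperedge to its points.

**Lemma 2.2.** *For every $k\ge3$, the above gap problem is NP-hard for some $\gamma>0$, with every point in at most three hyperedges and an incidence graph of girth greater than $2k$.*

*Proof.* Duplicating the third class gives hardness for $k$ classes. Let $E$ be the set of hyperedges. Fix a connected $k$-regular bipartite graph $F$ with $2p$ vertices and girth greater than $k+1$, a proper $k$-edge coloring of $F$, and a vertex $v$.

We replace every hyperedge by a gadget. Its points are the edges of $F$, placed in classes according to their color. Its hyperedges are the vertices of $F-v$, each consisting of its $k$ edges in $F$. The edges at $v$ are identified with the points of the replaced hyperedge. Within a gadget, these points have distance greater than $2k$ in the incidence graph, which gives the required girth.

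A matching in a gadget is an independent set of $F-v$. It has size at most $p$, with equality only for the side of $F$ that does not contain $v$. That side covers all points of the gadget. The other side, without $v$, has size $p-1$ and covers exactly the new points. Hence the class size and the maximum matching size both increase by $(p-1)|E|\le3(p-1)m$, and a constant gap remains. ∎

*Proof of Theorem 2.1(a).* Let $q=\lceil h/\lambda\rceil$. Every team makes at least $q$ trips, and hence at least $h+q$ legs. We construct a graph $G$ on $n=O(m)$ teams, and let the distance be 1 on its edges and 2 elsewhere. The optimum will be $n(h+q)$ in the yes case and $n(h+q)+\Omega(m)$ in the no case. Constants in this proof may depend on $r$ and $\lambda$.

**Case $\lambda\ge2$.** Let $k=\lambda+1$ and $a=h-(q-1)\lambda$. We first build a fixed timetable $S_0$. Consider the home-away patterns

$$P=(\mathrm A^\lambda \mathrm H^\lambda)^{q-1}\mathrm A^a\mathrm H^a,\qquad P'=\mathrm A^a\mathrm H^a(\mathrm A^\lambda \mathrm H^\lambda)^{q-1}$$

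and their complements $\bar P,\bar P'$. Each has $q$ trips; $P$ and $\bar P$ also appear in Devriesere et al. (2026, Theorem 3.1). In each round, pair every pattern with its complement. If $a=1$, make an exception in the last two rounds, and pair each of $P,\bar P$ with the member of $\{P',\bar P'\}$ that has the opposite status. Call a trip *long* if it has at least two games. The exception ensures that $P$ and $\bar P$ only host games of long trips.

Take an $r$-regular bipartite graph $F$ of girth greater than $2k+2$, with its edges properly colored by the rounds. A team of $S_0$ is a pair consisting of a vertex of $F$ and one of the four patterns. In round $s$, its opponent consists of the neighbor along color $s$ and the paired pattern. A cycle of games projects to a closed non-backtracking walk in $F$. Thus $S_0$ is feasible, and its game graph has girth greater than $2k+2$.

View each trip as a hyperedge containing the traveler and its hosts. Trips are edge-disjoint stars in the game graph. A cycle of length $2p$ in their incidence graph therefore gives a closed trail of at most $2p$ games. So the incidence graph also has girth greater than $2k+2$.

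Delete the first trip of one team with pattern $P$. Call its traveler the *terminal* of class $0$, and its host in round $i$ the terminal of class $i$, for $1\le i\le\lambda$. The terminals now have distance greater than $2k$ in the incidence graph.

Given an instance from Lemma 2.2, take $m$ copies of this partial timetable, and identify the terminals with the points, class by class. Call the remaining trips *fixed* and the hyperedges of the instance *optional*. The graph $G$ consists of the legs of the fixed trips and a cycle $v_0v_1\cdots v_\lambda v_0$ for every optional hyperedge $(v_0,\dots,v_\lambda)$.

The joint incidence graph has girth greater than $2k$. Consequently, every cycle of $G$ with at most $k$ edges is the cycle of a single hyperedge. Otherwise, listing the hyperedges that it passes through would give a closed non-backtracking walk of length at most $2k$ in the incidence graph.

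In the yes case, let $v_0$ visit $v_i$ in round $i$, for each hyperedge of a perfect matching. Two hyperedges share at most one team, so no game is repeated. The travel distance is $n(h+q)$.

Conversely, consider a timetable of distance $n(h+q)+e$. At least $n-e$ teams are *good*, meaning that they make $q$ trips with all legs in $G$. Put $q'=q$ if $a\ge2$, and $q'=q-1$ if $a=1$. A good team makes exactly $q'$ long trips. Indeed, if $a\ge2$, each of its trips has at least $a$ games. If $a=1$, each has either 1 or $\lambda$ games.

Each long trip of a good team follows the cycle of a hyperedge, which we call *used*. By C4, no hyperedge is used twice. There are $nq'-m$ long fixed trips. If $f$ of them are unused, then at least $m+f-eq'$ optional hyperedges are used.

A terminal $v$ lies on $h+q'-1$ long fixed trips and on at most $h+q'$ used hyperedges. If $f_v$ of the former are unused, it lies on at most $1+f_v$ used optional hyperedges. A fixed trip contains at most one terminal, so $\sum_vf_v\le f$. Discarding at most $f$ optional hyperedges thus leaves a matching of size at least $m-eq'$. In the no case, this gives $e\ge\gamma m/q$.

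**Case $\lambda=1$.** Take $k=4$. We first build a graph $K$. It has a vertex for each point, and a 4-cycle for each hyperedge, with one *corner* per point of that hyperedge. For each corner $v$ and its point $u$, add a 7-cycle $x_1\cdots x_7$ and the edges $ux_1,ux_2,vx_4,vx_5$. This is a *clamp*, of the kind used by Hell et al. (1988) and Manthey (2008).

In a cover by even cycles, all edges at $x_3,x_6,x_7$ are present. The cover therefore contains either $x_1x_2$ or both $ux_1$ and $ux_2$. In the latter case, the clamp *absorbs* $u$. The same holds for $v$. Since 7 and 9 are odd, exactly one of $u,v$ is absorbed. Moreover, the corners of a hyperedge are either all absorbed or all covered by their 4-cycle. In the second situation, its clamps absorb its four points, and we call the hyperedge *chosen*.

To obtain $G$, take two copies of $K$. For each vertex $w$ of $K$, add a $K_{r,r}$ with a matching of $r-2$ edges removed. Join the ends of this matching on one side to the first copy of $w$, and those on the other side to the second copy.

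In the yes case, choosing the hyperedges of a perfect matching gives a cover of $K$ by even cycles. Use it in both copies, with opposite bipartitions, together with all added edges. This is an $r$-regular bipartite graph, with travel distance $nr=n(h+q)$.

Conversely, a timetable of distance $nr+2e$ has $e$ games outside $G$. Call $w$ *spoiled* if its first copy or a team of its $K_{r,r}$ plays such a game. At most $2e$ vertices are spoiled. The added teams have degree $r$ in $G$, so every other vertex plays exactly two edges in the first copy of $K$.

The argument about clamps therefore applies to each hyperedge with no spoiled point, corner or clamp vertex. This excludes at most $6e$ hyperedges. The chosen hyperedges among the others form a matching. It covers every unspoiled point outside the excluded hyperedges, and so misses at most $26e$ points. In the no case, $26e\ge4\gamma m$. ∎

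## 3 Lower bounds

We first bound the number of legs that cross a cut (Section 3.1). We then turn this into a bound on the travel distance (Section 3.2).

Fix an optimal timetable. Let $\mathrm{OPT}$ be its travel distance and $W^*$ the weight of its game graph. A trip is at least twice as long as the distance to its farthest host. As in vehicle routing (Haimovich and Rinnooy Kan, 1985), this gives

$$\mathrm{OPT}\ge 2W^*/\lambda. \tag{1}$$

### 3.1 Cut bounds

For $Z\subseteq T$, let $\ell(Z)$ be the number of legs with exactly one end in $Z$.

**Theorem 3.1.** *Let $Z\ne\emptyset$ have $r+1-\delta$ teams, where $\delta\ge1$. Every feasible timetable satisfies:*

1. $\ell(Z)\ge2\delta|Z|/\lambda$;
2. $\ell(Z)\ge\min\{\delta,h\}$;
3. $\ell(Z)\ge\sqrt{\delta r}$ *if* $\delta\le r/4$.

*Proof.* Every team of $Z$ has at least $\delta$ opponents outside $Z$. These games belong to at least $\delta|Z|/\lambda$ trips, each of which crosses the cut at least twice. This proves the first bound, which implies the second if $|Z|\ge h/2$. If $|Z|<h/2$, a team of $Z$ has at least $h/2$ visitors from outside, so $\ell(Z)\ge h$.

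For the third bound, suppose that $j$ teams of $Z$ ever leave $Z$, and that they play $x$ games outside. By C3, the teams of $Z$ also host $x$ games against outsiders. Put $y=\delta+j$. Each of the $r+1-y$ teams that stay in $Z$ has at least $y$ games against leavers or outsiders. There are at most $(jr-x)+x$ such games. Hence

$$(r+1-y)\,y\le(y-\delta)\,r,$$

which gives $y^2\ge\delta r$. Therefore $\ell(Z)\ge2j\ge2(\sqrt{\delta r}-\delta)\ge\sqrt{\delta r}$. ∎

### 3.2 Cluster bound

Let $\varepsilon\le10^{-5}$ be a positive absolute constant, to be fixed in the Appendix, and put $\kappa=r+1-\lfloor\varepsilon r\rfloor$. Let $\rho_t$ be the radius of the smallest closed ball around $t$ with at least $\kappa$ teams.

We select centers by a greedy rule from facility location (see e.g. Mettu and Plaxton, 2003). Scan the teams by nondecreasing $\rho_t$, and make $t$ a *center* unless an earlier center lies within distance $8\rho_t$.

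Khuller et al. (1995, Theorem 1) compute, in any rooted graph with nonnegative weights, a spanning tree that has at most twice the minimum weight and stretches distances to the root by a factor of at most 3. Apply this after contracting all centers into the root. The result is a forest with one center in each tree. We call the vertex sets of these trees *clusters*, and use the following notation:

- $c_A$ is the center of cluster $A$, and $c(t)$ is the center of the cluster of $t$.
- $Q=\sum_td(t,c(t))$.
- $L_A$ is the length of the tour of $A$ obtained by doubling and shortcutting its tree, and $L=\sum_AL_A$.
- $\mu$ is the weight of a minimum perfect matching on the centers of the clusters of odd size.
- $D_A$ is the distance from $c_A$ to the nearest other center, if there is one.

A team $t$ with $d(t,c_A)<D_A/4$ belongs to $A$, since $d(c_A,c(t))\le4d(t,c_A)<D_A$. As $D_A>8\rho_{c_A}$, every cluster has at least $\kappa$ teams. We call $A$ *short* if $|A|\le r$, and then put $\delta_A=r+1-|A|\le\varepsilon r$.

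**Theorem 3.2.** *The clusters satisfy*

$$rL+\frac r\lambda(Q+\mu)+\sum_{A\text{ short}}\Bigl(\sqrt{\delta_Ar}+\frac{\delta_Ar}{\lambda}\Bigr)D_A=O(\mathrm{OPT}/\varepsilon).$$

*Proof.* Team $t$ has at least $r-\kappa+2>\varepsilon r$ opponents at distance at least $\rho_t$. Thus $\varepsilon r\sum_t\rho_t\le2W^*$. Since $d(t,c(t))\le24\rho_t$, Inequality (1) gives $rQ/\lambda\le24\,\mathrm{OPT}/\varepsilon$.

Next, take the lightest round of the optimal timetable and replace each team by its center. The resulting multigraph has odd degree exactly at the centers of odd clusters, so it contains edge-disjoint paths that pair them. Hence $\mu\le W^*/r+Q$, which bounds $r\mu/\lambda$.

To bound $L$, we use the greedy forest of Imielińska et al. (1993). Run Kruskal's algorithm on $T$, and call a component *small* if it has fewer than $\kappa$ teams. Let $F$ consist of the selected edges that join a small component to another component. Every tree of $F$ has at least $\kappa$ teams, so its weight is at least $\rho_t$ for each of its teams $t$. All trees can therefore be connected to centers at an additional cost of at most $8w(F)$. It follows that $L\le2\cdot2\cdot9\,w(F)$.

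Let $s(x)$ be the number of small components after all edges of length at most $x$ have been processed. Every edge of $F$ reduces the number of small components, so at most $s(x)$ edges of $F$ are longer than $x$. By Theorem 3.1(2), at least $\varepsilon r\,s(x)/2$ legs are longer than $x$. Integrating over $x$ gives $\mathrm{OPT}\ge\varepsilon r\,w(F)/2$. Thus $rL\le72\,\mathrm{OPT}/\varepsilon$.

Finally, let $A$ be short and $D_A/8\le x<D_A/4$. The ball of radius $x$ around $c_A$ lies in $A$ and has at least $\kappa$ teams. By Theorem 3.1, at least $\max\{\sqrt{\delta_Ar},\delta_Ar/\lambda\}$ legs cross its boundary. A leg $uv$ crosses such balls for at most two clusters, each time for a set of radii of measure at most $d(u,v)$. Integrating gives

$$\sum_{A\text{ short}}\frac{D_A}8\max\Bigl\{\sqrt{\delta_Ar},\frac{\delta_Ar}\lambda\Bigr\}\le2\,\mathrm{OPT}.\qquad∎$$

## 4 Solution strategies

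Section 4.1 treats $\lambda=1$. For $\lambda\ge2$, Section 4.2 reduces the task to constructing a plan that does not depend on $\lambda$, and Section 4.3 constructs this plan.

### 4.1 Trips of one game

**Theorem 4.1.** *Metric iTTP with $\lambda=1$ has a polynomial-time 3-approximation.*

*Proof.* Compute a minimum perfect matching $M$, and split $T$ into two sides so that every edge of $M$ joins them. By minimum cost flow, find a lightest $r$-regular bipartite graph with these sides, and schedule it.

Let $M^*$ be the lightest round of the optimal timetable, so that $w(M)\le w(M^*)\le W^*/r$. Orient the cycles of $M\cup M^*$, counting a common edge as a 2-cycle. Map each edge $ab$ of $M^*$ onto the next edge $bc$ of $M$, sending the first side of the optimal bipartition to our first side. The two teams move by at most $d(a,b)+d(b,c)$ in total.

This defines a permutation of $T$ with total displacement at most $2W^*/r$. It maps the optimal game graph to an $r$-regular bipartite graph with our sides and weight at most $3W^*$. ∎

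### 4.2 From plans to timetables

A *plan* has steps $j=0,\dots,h-1$. Step $j$ consists of a coloring of the teams with colors 0 and 1, and a permutation $\pi_j$ that sends each team to a team of the other color. We say that $t$ *visits* $\pi_j(t)$, and call this visit an *arc* of $t$. A plan is *simple* if no two arcs join the same unordered pair of teams.

Let $w_j=\sum_td(t,\pi_j(t))$ and $W=\sum_jw_j$. Let $U$ be the total distance traveled if every team leaves home, visits its hosts in the order of the steps, and returns home whenever its color changes and at the end.

**Lemma 4.2.** *If $\lambda\ge2$, a simple plan yields a feasible timetable with travel distance at most $U+6W/\lambda$.*

*Proof.* Let $p=\lfloor\lambda/2\rfloor\ge\lambda/3$. Cut the sequence of steps before every $j\equiv a\pmod p$. An extra return home between steps $j-1$ and $j$ costs at most $w_{j-1}+w_j$ over all teams. For the best $a$, these costs add up to at most $2W/p$. This is the tour partitioning argument of Haimovich and Rinnooy Kan (1985).

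A part with $b\le p$ steps is played in $2b$ rounds. The arcs of its $i$-th step are played in round $i$ if the traveler has color 0, and in round $b+i$ otherwise. Each team is at home in exactly one of these two rounds, so C2 and C3 hold. For the same reason, a road trip or home stand meets at most two parts and has at most $p$ games in each. This gives C1, and C4 holds because the plan is simple.

Consecutive visits of a team that have the same color and lie in one part take place in consecutive rounds. The bound on the distance now follows from the triangle inequality. ∎

### 4.3 Constructing a plan

**Theorem 4.3.** *If $\varepsilon$ is a sufficiently small absolute constant, one can find in polynomial time a simple plan with*

$$U=O\Bigl(rL+Q+\mu+\sum_{A\text{ short}}\sqrt{\delta_Ar}\,D_A\Bigr),\qquad W=O\Bigl(rQ+r\mu+\sum_{A\text{ short}}\delta_Ar\,D_A\Bigr).$$

Here we describe the *base plan*, which proves the theorem if no cluster is short. It uses Walecki's zigzag construction (see Alspach, 2008). Arranging the teams along a tour is standard for the TTP (see e.g. Yamaguchi et al., 2011).

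The *mate* of an odd cluster is its partner in the matching of weight $\mu$. An even cluster is its own mate. Place the teams of $A\setminus\{c_A\}$ in tour order on a circle of *slots* $\mathbb Z_N$, where $N=|A|-1\ge r$. Put $M=\lceil N/2\rceil$. The *zigzag* of step $j$ lists the slots as

$$j,\ j+1,\ j-1,\ j+2,\ j-2,\ \dots,\ j+M.$$

Every slot visits its successor, the last slot visits $c_A$, and $c_A$ visits the first slot of the mate. Thus, apart from the last slot, a *lower* slot $y=j-i$ with $0\le i<M$ visits $2j+1-y$. An *upper* slot $y=j+i$ with $1\le i\le N-M$ visits $2j-y$. All resulting cycles are even. We color them alternately, keeping the color of each center the same in all steps.

The plan is simple. The ends of an arc between slots in step $j$ have sum $2j$ or $2j+1$, and the sums $0,\dots,r-1$ are distinct modulo $N$. A center visits the slots $0,\dots,h-1$ of the mate, and hosts the slots $M,\dots,M+h-1$ of its own cluster. In an even cluster these sets are disjoint, since $N\ge r+1$.

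Every team lies on $r$ arcs, so $W\le rQ+r\mu$. To bound $U$, note that the first and last legs of all teams cost $O(Q+\mu)$. Between consecutive steps, all but $O(1)$ slots of $A$ keep their color, and their hosts advance by two slots. This costs at most $2L_A$. The remaining slots and the center of the mate cost $O(L_A)$. Hence $U=O(rL+Q+\mu)$.

The Appendix completes the proof of Theorem 4.3 by treating short clusters.

*Proof of Theorem 2.1(b).* For $\lambda=1$, use Theorem 4.1. Otherwise, apply Lemma 4.2 to the plan of Theorem 4.3. Since $\lambda\le r$ and $\varepsilon$ is an absolute constant, Theorem 3.2 gives $U+6W/\lambda=O(\mathrm{OPT})$. ∎

## 5 Conclusion

Unless P = NP, no choice of $r$ and $\lambda$ allows an approximation scheme for metric iTTP. On the other hand, a single algorithm achieves a constant ratio for all choices at once. For $\lambda\ge2$ our constant is large, and we have not tried to optimize it. A ratio small enough for practical use remains to be found. Our hardness gap depends on $r$ and $\lambda$, so it also remains open whether an approximation scheme exists when $\lambda$ is fixed and $r$ is proportional to $n$.

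## Appendix A

We complete the proof of Theorem 4.3. Each short cluster first receives a plan in which some pairs meet more than once. We mark a set of arcs that accounts for all repetitions and involves few travelers. These travelers then trade hosts with teams of a nearby cluster. All constants hidden in $O(\cdot)$ below are absolute; in particular, they do not depend on $\varepsilon$.

### A.1 A plan with repeated games

Fix a short cluster $A$, and put

$$\delta=\delta_A,\qquad g=\lceil2\sqrt{\delta r}\rceil,\qquad N=|A|-1+4\delta=r+3\delta,\qquad M=\lceil N/2\rceil .$$

Then $\delta\le g/10$, $g\le3\sqrt\varepsilon\,r\le r/100$ and $M\ge h+2$.

For $\zeta\in\{0,1\}$, *zone* $\zeta$ consists of the slots $\zeta M+2i+e$ of $\mathbb Z_N$, with *index* $0\le i<g$ and *lane* $e\in\{0,1\}$. The $4\delta$ zone slots of index at least $g-\delta$ are *empty*. The teams of $A\setminus\{c_A\}$ fill all other slots of the circle in tour order. The teams in a zone are its *residents*.

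Since $N\ge r$ and $N\equiv|A|-1\pmod2$, the base plan is defined and simple if empty slots are regarded as teams. We call its arcs *base arcs*, and now eliminate the empty slots.

**Early steps, $0\le j<3g$.** The first and last $10g+1$ slots of the zigzag form the *windows* $[j-5g,j+5g]$ and $M+[j-5g,j+5g]$. Each window contains one zone. Delete the empty slots from the circle, and use the zigzag of this smaller circle that starts at the middle team of the first window. It ends at the middle team of the second window.

This zigzag leaves the first window and enters the second at the same slots as before. Each window has lost an even number of slots. Hence the arcs and colors between the windows are unchanged, and so are the colors of the centers.

As $j$ increases, the first team runs through the teams in the slots $[-\delta,3g+\delta)$. The last team does the same, shifted by $M$. In all early steps, we additionally interchange the roles of the teams in slots $\zeta M+3g+i$ and $\zeta M-2\delta+i$, for $0\le i<\delta$ and both $\zeta$. The first teams of the early steps are then those in $[-2\delta,3g)$, and the last teams are those in $M+[-2\delta,3g)$. Each occurs once.

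**Late steps, $3g\le j<h$.** Now all slots of zone 0 are lower, all slots of zone 1 are upper, and none is an end of the zigzag. In the base plan, a slot $z$ of zone $\zeta$ visits $2j+1-\zeta-z$ and is visited by $2j+\zeta-z$. If $z$ has index $i$ and lane $e$, its visitor is therefore

$$y(u,e)=2u-e+\zeta-\zeta M,\qquad u=j-i .$$

The slots $y(u,e)$ with $2g<u<h$ are distinct. We call them the *passengers* of the zone. A passenger traverses lane $e$ in those steps $u,\dots,u+g-1$ that are late.

For each zone, choose an integer $0\le u_0<g$ and write $u=u_0+bg+a$ with $0\le a<g$. We call $b$ the *generation* of the passenger, and call the passenger *idle* if $a<\delta$. The empty slots among the passengers have at most $\delta+1$ consecutive values of $u$. We can thus choose $u_0$ such that no empty slot is idle. We apply the following two rules, in order, to both zones.

1. In step $u+i$, a passenger that is not idle visits the resident of index $(i+\delta b)\bmod(g-\delta)$. It uses lane $e$ if $i<g-\delta$, and lane $1-e$ otherwise.
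2. Instead of traversing the zone, an idle passenger makes the visits of the empty slot with index $g-\delta+a$ and lane $e$ in the other zone.

In step $j$, the values $u\in(j-g,j]$ that are not idle give $g-\delta$ consecutive values of $u-\delta b$. Since $i+\delta b=j-(u-\delta b)$, Rule 1 gives every resident exactly one visitor. Each value of $a$ occurs once in this range of $u$, so Rule 2 replaces every empty slot by exactly one team. An idle passenger has the color of the other zone while it does so. Hence every step is valid.

Call a sequence of consecutive visits of a team a *stretch* if its color is constant and its host moves forward around the circle for less than a full lap. A single visit also counts as a stretch. The visits of every team split into $O(1)$ stretches. This holds for both zigzags, and the interchange and each application of Rule 1 add $O(1)$ breaks. Under Rule 2, a team copies part of the visits of at most two empty slots, which themselves split into $O(1)$ stretches.

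As $|A|\le r$, the visits hosted in $A$ contribute $O(rL_A)$ to $U$, apart from the first and last legs of the center of the mate. Thus the bounds of Section 4.3 still hold.

### A.2 Marked arcs and bundles

For generation $b$ of a zone, define

$$K_b=\{\delta b,\dots,\delta b+\delta-1\},\qquad J_b=[\,u_0+bg-1,\ u_0+(b+2)g\,].$$

Since $\delta b\le\delta h/g\le g/8$, the sets $K_b$ are disjoint sets of resident indices. A passenger of generation $b$ that has changed lanes under Rule 1 only visits indices in $K_b$. We *mark* the following groups of arcs:

- One group contains the early arcs of all teams within $8g$ slots of $0$ or $M$. If $A$ is even, we include the early arcs of $c_A$. If $A$ is odd, we exclude the visits to $c_A$.
- One group contains the arcs of all residents in the steps $j$ with $|j-M/2|\le3g$.
- For each zone and generation $b$, one group contains the arcs that its idle passengers make under Rule 2. It also contains the late arcs in steps $J_b$ of the residents of that zone with index in $K_b$.

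**Lemma A.1.** *No two unmarked arcs join the same pair of teams.*

*Proof.* The unmarked arcs at the center of an even cluster are base arcs. In an odd cluster, the first teams of all steps are distinct by the interchange, and so are the last teams. This settles all arcs at centers.

All other unmarked arcs between non-residents are base arcs. All arcs between two residents are marked. For late steps, this is because a base arc between the zones has sum in $[M,M+4g)$, which forces $|j-M/2|\le3g$.

It remains to consider a resident $z$, of index $i$ and lane $e'$ in zone $\zeta$, and a non-resident $y$. Their unmarked arcs are late. An unmarked arc from $z$ to $y$ is a base arc. An unmarked arc from $y$ to $z$ comes from Rule 1, under which a passenger visits distinct residents. So there is at most one arc in each direction.

Suppose that both exist. Let $y=y(u,e)$ have generation $b$, and let $z$ visit $y$ in step $j$. Then

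$$2(j-u-i)+1-2\zeta-(e'-e)\equiv0\pmod N .$$

As $|j-u-i|<h-2g$, the left side is zero. Hence $e'\ne e$ and $|j-u-i|\le1$. Thus $y$ visits $z$ after changing lanes, so $i\in K_b$. Moreover, $j\in J_b$. The arc from $z$ to $y$ is therefore marked, a contradiction. ∎

The *teams* of a set of arcs are its travelers and its hosts.

**Lemma A.2.** *The marked arcs of $A$ can be partitioned into an ordered list of bundles with the following properties.*

1. *In a bundle, all travelers have one fixed color. The arcs of each traveler lie in consecutive steps and have distinct hosts.*
2. *The steps of a bundle lie in an interval of length $O(g)$. Its teams other than $c_A$ lie in $O(1)$ intervals of $O(g)$ slots.*
3. *Any $g$ consecutive steps meet $O(1)$ bundles. Summed over all bundles, there are $O(g)$ travelers.*
4. *Every bundle shares teams with $O(1)$ earlier bundles.*

*Proof.* Assign each marked arc to the first group that contains it. A team travels in $O(1)$ groups, so its arcs in a group split into $O(1)$ stretches. Number these stretches for each traveler. A bundle consists of the stretches of one group that have a given number and color. This gives the first property, with $O(1)$ bundles per group. It suffices to check the other properties for the groups.

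Each of the first two groups has $O(g)$ travelers and spans $O(g)$ steps. Its teams other than $c_A$ lie within $O(g)$ slots of the zones.

There are $O(r/g)$ generation groups. Each has at most $4\delta$ travelers, and its steps lie in $J_b$. As $\delta r/g=O(g)$, the third property follows. Apart from the residents with index in $K_b$, the teams of a generation group lie in two intervals of $O(g)$ slots, around $2bg$ and $2bg-M$. This follows from the formulas for the hosts and visitors of zone slots, because Rule 1 keeps a host within its zone. The second property follows.

The intervals of a generation group meet those of only $O(1)$ other generation groups. List first the first two groups and the $O(1)$ generation groups whose intervals meet a zone. Each remaining group contains no residents other than those given by its own set $K_b$, and these sets are disjoint. This proves the last property. ∎

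### A.3 Trading hosts

We assign to each short cluster $A$ a *helper* $B\ne A$. Partition the short clusters according to their nearest other center, and sort each class by nondecreasing $D_A$. The helper of the first member is the cluster of that center. The helper of any other member is its predecessor. Then $d(c_A,c_B)\le2D_A$, and every cluster helps at most two clusters.

Call an arc *plain* if it is an unmarked base arc between two teams that are not centers. Let $G=3\sqrt\varepsilon\,r$, which bounds $g$ for all short clusters. In step $j$, every slot of a cluster $B$ has a plain arc, except within $O(G)$ slots of $0$, $M_B$, $2j$, $2j-M_B$ and $j+M_B$. Here $M_B$ is the value of $M$ for $B$.

We process the short clusters by nonincreasing $g$, and the bundles of a cluster in their order. Consider a bundle of $A$ with travelers $t_1,\dots,t_p$. Let $J$ be the interval spanned by its steps, let $j_0\in J$, and let $B$ be the helper of $A$. We choose an *offset* $x$ on the circle of $B$. For every arc of $t_i$ in the bundle, $t_i$ trades hosts in that step with the team in slot $x+i$ of $B$.

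The *footprint* of the bundle consists of the slots $x+1,\dots,x+p$ and their base hosts during $J$. It lies within $O(g)$ slots of $x$ and $2j_0-x$. A given interval of $s$ slots therefore meets the footprint for $O(s+g)$ offsets.

Divide the circle of $B$ into blocks of between $g$ and $2g$ slots. A block is *full* once it meets the footprints of $\Lambda$ bundles of $A$, where $\Lambda$ is a constant to be fixed. We require the following of $x$:

- **(i)** Throughout $J$, the slots $x+1,\dots,x+p$ have the color of the bundle, and their arcs are plain and not yet traded.
- **(ii)** The footprint meets no full block.
- **(iii)** No earlier trade has joined a team of the footprint to a team of the bundle.

**An offset exists.** In step $j_0$ of the base plan, the slots of the required color form an interval of at least $h$ slots. This interval moves by one slot per step. By Lemma A.2(3) and the processing order, only $O(1)$ earlier bundles have traded plain arcs of $B$ during $J$, each in an interval of $O(G)$ slots. Hence at least $h-O(G)$ offsets satisfy (i).

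Cluster $A$ has $O(r/g)$ bundles, and each footprint meets $O(1)$ blocks. So $O(r/(g\Lambda))$ blocks are full, and (ii) excludes $O(r/\Lambda)$ offsets.

Earlier trades between $A$ and $B$ can arise in two ways. First, they can come from bundles of $A$. Only those that share a team with the present bundle matter for (iii), and by Lemma A.2 they exclude $O(g)$ offsets.

Second, $B$ may have been processed earlier, with helper $A$. Its parameter $g_B$ is then at least $g$. The teams of the present bundle therefore meet $O(1)$ of the blocks used for $B$, and hence $O(\Lambda)$ footprints. The teams of each corresponding bundle of $B$, other than $c_B$, lie in $O(1)$ intervals of $O(G)$ slots. This excludes $O(\Lambda G)$ offsets.

In total, at least $h-O(r/\Lambda+\Lambda\sqrt\varepsilon\,r)$ offsets remain. This is positive if we first fix $\Lambda$ large enough and then $\varepsilon$ small enough. We find a valid offset by trying all of them.

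**The final plan is simple.** By (i), each trade preserves the validity of its step. Within a bundle, every traveler and every trading slot receives distinct new hosts. The trading slots keep the color of the bundle throughout $J$, so none of them is the host of another during $J$. Hence no new pair occurs in both directions.

By (iii), the new pairs differ from those of earlier trades. They also differ from the arcs between odd mates, since the center of an odd cluster belongs to no bundle and no footprint. At the end, all marked arcs have been replaced, and Lemma A.1 covers the arcs that were never traded.

**The cost is as claimed.** When two teams trade a stretch, they exchange its interior legs. Each of the four legs that enter or leave these stretches has one end moved by at most $2D_A+L_A+L_B$. By Lemma A.2(3), cluster $A$ therefore increases $U$ by

$$O\bigl(g(D_A+L_A+L_B)\bigr)=O\bigl(\sqrt{\delta_Ar}\,D_A+rL_A+rL_B\bigr).$$

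Every cluster is a helper at most twice, which gives the bound on $U$.

The trades of $A$ create $O(g^2)=O(\delta_Ar)$ arcs between $A$ and $B$. Hence

$$W\le rQ+\sum_j\sum_td\bigl(c(t),c(\pi_j(t))\bigr)\le rQ+r\mu+O\Bigl(\sum_{A\text{ short}}\delta_Ar\,D_A\Bigr).$$

All steps take polynomial time. This proves Theorem 4.3. ∎
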